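# Random Shuffling on Non-Commuting Quadratics: Tight Rates and the Price of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safran and Shamir determined how the error of without-replacement SGD depends on the condition number, for quadratics with commuting Hessians in a fixed dimension. We remove both restrictions. For random reshuffling, we find the worst-case rate over all convex quadratic components, up to logarithmic factors, in every problem parameter including the dimension. It can exceed their lower bound by a factor proportional to the dimension. For single shuffling, we show that their rate holds with neither commutativity nor a dimension factor once the number of steps passes an explicit threshold. The threshold is sharp up to logarithmic factors: below it, their lower bound increases by the full condition number. In particular, in fixed dimension both of their rates hold for non-commuting problems.

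## 1 Introduction

Suppose that we minimize an average

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

by stochastic gradient descent (SGD), making $k$ passes over the components. *Single shuffling* draws one random order and keeps it, while *random reshuffling* draws a new order for each pass. The natural benchmark is sampling with replacement. Its error is of order $G^2/(\lambda nk)$, where $\lambda$ is the strong convexity parameter and $G$ measures the gradient noise.

Safran and Shamir [13] proved that, in the worst case, neither scheme beats this benchmark until $k$ exceeds $\Lambda/\lambda$. Here $\Lambda$, their $\lambda_{\max}$, is the largest curvature of $F$. Their matching upper bounds reduce the problem to one dimension. They therefore require commuting component Hessians, and they lose a factor of $d$.

They asked what happens for general quadratics, and whether the rate can depend on the smoothness $L\ge\Lambda$ of the individual components. They also expected the factor of $d$ to be removable. These questions matter already for least squares, where the Hessians of two examples commute only if the examples are parallel or orthogonal.

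Our answers involve two quantities,

$$L_d:=\min\{L,\ d\Lambda\},\qquad T_*:=\frac{\min\{n\Lambda,\ kL,\ dL\}}{\lambda}.$$

Assuming $nk\gtrsim L/\lambda$ and ignoring logarithms, we prove the following.

- The worst-case error of random reshuffling over all convex quadratic components is
$$\frac{G^2}{\lambda nk}\min\left\{1,\ \frac{L_d/\lambda}{nk}+\frac{\Lambda^2/\lambda^2}{k^2}\right\}$$
(Theorems 2 and 4). Thus $L$ does enter the rate, to exactly the extent that the dimension allows.
- If $nk\gtrsim T_*$, single shuffling has error at most
$$\frac{G^2}{\lambda nk}\min\left\{1,\ \frac{\Lambda/\lambda}{k}\right\}$$
on every such problem (Theorem 3). This matches the lower bound of [13].
- If $nk\ll T_*$, single shuffling can be worse than the benchmark by a factor of $L/\lambda$, whatever the step size (Theorem 1).

As in [13], all results concern the final iterate under a constant step size.

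**Table 1.** Upper bounds divided by $G^2/(\lambda nk)$, with logarithms omitted.

| Scheme | Source | Components | Bound | Range |
|---|---|---|---|---|
| Both | [10] | smooth convex | $\frac{L/\lambda}{k}$ | $k\gtrsim L/\lambda$ |
| Reshuffling | [13] | commuting quadratics | $d\min\{1,\frac{\Lambda/\lambda}{nk}+\frac{\Lambda^2/\lambda^2}{k^2}\}$ | $nk\gtrsim L/\lambda$ |
| Reshuffling | Theorem 4 | convex quadratics | $\min\{1,\frac{L_d/\lambda}{nk}+\frac{\Lambda^2/\lambda^2}{k^2}\}$ | $nk\gtrsim L/\lambda$ |
| Single | [13] | commuting quadratics | $d\min\{1,\frac{\Lambda/\lambda}{k}\}$ | $nk\gtrsim L/\lambda$ |
| Single | Theorem 3 | convex quadratics | $\min\{1,\frac{\Lambda/\lambda}{k}\}$ | $nk\gtrsim T_*$ |

### Related Work

For random reshuffling, the dependence $1/(nk)^2+1/(nk^3)$ is known for general quadratics [1, 12] and for objectives with a Lipschitz Hessian [8], at the cost of higher powers of $L/\lambda$. The recent survey [4] lists the dependence on the condition number as tight in the commuting case. For general smooth convex components and many epochs, the bound of Liu and Zhou [10] matches the lower bound of Cha, Lee and Yun [2].

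The closest work on few epochs is that of Liu [9]. He showed that random reshuffling tolerates step sizes $\eta$ of order $1/L$ on smooth convex problems, with a noise term $G^2\min\{\eta,\eta^2nL\}$. Chen and Zhang [3] extended this to the last iterate. These works anticipate the first branch of the minimum in Theorem 4, but do not give the second. In [9, 10], $L$ can partly be replaced by the average smoothness of the components, which may still be far larger than $\Lambda$. Kim, Cha and Yun [6] showed that an adversarial fixed order can be very slow when epochs are few, and highlighted the lack of upper bounds in that regime.

We borrow several tools.

- The Gram matrix behind Theorem 1 is the one used by Sun and Ye [15] to slow down cyclic coordinate descent; see also [7].
- Coupling two runs by a transposition is the stability technique used in [11, 14].
- The triangular representation of a pass, with its logarithmic truncation bound, is classical for SOR and Kaczmarz methods; see Oswald and Zhou [16].
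- The matrix tail bounds are due to Tropp [17, 18] and Gross and Nesme [5].

## 2 Preliminaries

**Notation.** We write $T=nk$ and $\ell=\log(dnk)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_Q^2=x^\top Qx$. The letters $c,C$ denote positive universal constants.

**SGD.** A step on component $i$ maps $x$ to $x-\eta\nabla f_i(x)$. An epoch makes one step on each component, in a uniformly random order. The initial point is $x_0$, and $x_k$ is the point reached after $k$ epochs.

We take $n\ge2$ and $0<\lambda\le\Lambda\le L\le n\Lambda$ throughout. The last inequality loses nothing, because each component Hessian is dominated by $n$ times the average.

**Assumption 1.** Each component is $f_i(x)=\frac12x^\top A_ix-b_i^\top x$, with $A_i$ symmetric, $0\preceq A_i\preceq LI$ and $\|b_i\|\le G$. The average $A=\frac1n\sum_iA_i$ satisfies $\lambda I\preceq A\preceq\Lambda I$. Moreover, $\sum_ib_i=0$ and $\|\nabla F(x_0)\|\le G$.

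The condition $\sum_ib_i=0$ only places the minimizer at the origin, so that $F(x)$ is the optimization error. This is the class considered in [13], with commutativity and fixed dimension dropped.

## 3 Lower Bounds

Theorem 1 of [13] gives a two-dimensional instance of Assumption 1 on which single shuffling, with any constant step size, satisfies

$$\mathbb E F(x_k)\ge c\,\frac{G^2}{\lambda nk}\min\left\{1,\frac{\Lambda/\lambda}{k}\right\},\tag{1}$$

provided that $nk\ge\log(nk)L/\lambda$. Below the threshold $T_*$, we multiply this bound by $L/\lambda$.

**Theorem 1 (Single Shuffling Lower Bound).** Suppose $L/\lambda\le nk\le T_*/100$. There is an instance of Assumption 1 on which single shuffling, for every $\eta>0$, satisfies

$$\mathbb E F(x_k)\ge\frac1{500}\cdot\frac{G^2}{\lambda nk}\cdot\frac L\lambda .$$

To describe the instance, let $r=\lceil60\lambda T/L\rceil$ and take orthonormal vectors $e_0,\dots,e_r$. Define

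$$u_i=\sqrt{\lambda n}\,e_i-\sqrt{L/2}\,e_0,\qquad f_i(x)=\begin{cases}\frac12\langle u_i,x\rangle^2&i\le r,\\0&i>r,\end{cases}\tag{2}$$

on the $r$-dimensional span of the $u_i$.

**Theorem 2 (Random Reshuffling Lower Bound).** Suppose $d\ge3$ and $L\ge4\lambda$. There is an instance of Assumption 1 with diagonal Hessians on which random reshuffling, for every $\eta>0$, satisfies

$$\mathbb E F(x_k)\ge c\,\frac{G^2}{\lambda nk}\min\left\{1,\ \frac{L_d/\lambda}{nk}+\frac{\Lambda^2/\lambda^2}{k^2}\right\}.$$

Theorem 2 of [13] has $\Lambda$ in place of $L_d$.

The proofs are in Appendices A.1 and A.2. For Theorem 1, we exhibit a vector that an entire epoch barely moves, however the step size is chosen. By symmetry, the initial point has a $1/r$ share of its squared norm in such a direction, on average. For Theorem 2, we keep the first two coordinates of the construction in [13]. We replicate its third coordinate many times, giving each copy its own group of components, so that the biases of the copies add up.

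**Remark 1 (Separating $L$ from $\Lambda$).** Take $\Lambda=\lambda$, $d=n$ and $L=n\lambda$. Although $F$ is perfectly conditioned, Theorem 2 gives an error of order $G^2/(\lambda nk^2)$. This exceeds the earlier lower bound by a factor of order $\min\{n,k\}$. Hence the factor of $d$ cannot be removed from the reshuffling upper bound of [13], even for commuting Hessians.

**Remark 2 (A small dimension suffices).** Take $k=n$, $\Lambda=L=\lambda n^2/\log^3n$ and $d=\lceil100\log^3n\rceil$, with $n$ large. By Theorem 1, single shuffling has error $\Omega(G^2/(\lambda\log^3n))$. Random reshuffling has error $\tilde O(G^2/(\lambda n^2))$ by Theorem 4 below. So does single shuffling on commuting problems, by [13].

## 4 Matching Upper Bounds

In this section the step size is

$$\eta=\frac{2160\log(nk)}{\lambda nk},\tag{3}$$

and $C_0$ is a sufficiently large universal constant. We have not optimized constants or logarithms.

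**Theorem 3 (Single Shuffling Upper Bound).** Under Assumption 1, if $nk\ge C_0\ell^2T_*$, then single shuffling satisfies

$$\mathbb E F(x_k)\le C\log^4(nk)\,\frac{G^2}{\lambda nk}\min\left\{1,\ \frac{\Lambda/\lambda}{k}\right\}.$$

**Theorem 4 (Random Reshuffling Upper Bound).** Under Assumption 1, if $nk\ge C_0\ell^2L/\lambda$, then random reshuffling satisfies

$$\mathbb E F(x_k)\le C\log^6(nk)\,\frac{G^2}{\lambda nk}\min\left\{1,\ \frac{L_d/\lambda}{nk}+\frac{\Lambda^2/\lambda^2}{k^2}\right\}.$$

Theorem 3 matches (1), and Theorem 4 matches Theorem 2. Up to logarithms, the hypothesis of Theorem 3 says that at least one of the following holds:

$$k\gtrsim\Lambda/\lambda,\qquad n\gtrsim L/\lambda,\qquad nk\gtrsim dL/\lambda .$$

Theorem 1 shows that the conclusion fails when all three fail.

The proofs are in Appendices A.3 and A.4. The main difficulty is single shuffling with few epochs. There the iterate moves far during a pass, and it depends on the very order that it is about to meet again.

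We show that, with high probability, the loss seen along the order controls the full loss, *simultaneously for every starting point*. We may then apply this comparison to the fixed point of the epoch map. Rotating the order shows that all points on the orbit of this fixed point have the same distribution. This turns a bound on an average into a bound on the last iterate.

**Remark 3 (Fixed dimension).** For fixed $d$ we have $L_d=O(\Lambda)$ and $T_*=O(L/\lambda)$. Both upper bounds of [13] therefore hold without commutativity, with one more logarithm in their requirement on $nk$. In that range, non-commuting Hessians cannot make the rate depend on $L$.

## 5 Discussion

Commutativity and dimension affect the two schemes differently. For random reshuffling, diagonal problems are already the hardest quadratics, and the dimension decides how much of $L$ appears in the rate. For single shuffling, neither matters above $T_*$. Below $T_*$, reusing the order can cost a factor of the condition number.

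Two ranges remain open for single shuffling. We do not claim that Theorem 1 gives the exact rate below the threshold, and the hypotheses of Theorems 1 and 3 are separated by a factor of order $\ell^2$. It would also be interesting to find the corresponding roles of $\Lambda$, $L$ and $d$ for non-quadratic objectives.

## Appendix A: Proofs

In the appendices, $\lesssim$ and $\gtrsim$ hide universal constants only. In both lower bounds, any unused coordinate has curvature $\lambda$ in every component, has no linear term, and starts at zero.

### A.1 Proof of Theorem 1

**The instance is admissible.** We have $60\le r\le61\lambda T/L$. The hypothesis $100\lambda T\le\min\{n\Lambda,kL,dL\}$ gives

$$r\le d,\qquad rL\le n\Lambda,\qquad \lambda n\le L/100,\qquad\lambda\le\Lambda/100.$$

In particular, $r\le n$ and $\|u_i\|^2\le L$. The Gram matrix of the $u_i$ is $\lambda nI+\frac L2\mathbf 1\mathbf 1^\top$. Hence $A$ has eigenvalue $\lambda$ on

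$$U_0=\Big\{\sum_{i=1}^rc_ie_i:\ \sum_ic_i=0\Big\},$$

and its remaining eigenvalue is $\lambda+rL/(2n)\le\Lambda$. We start at $x_0=\frac{G}{\sqrt2\lambda}(e_1-e_2)\in U_0$, so that $\|\nabla F(x_0)\|=G$.

**An almost fixed vector.** Let $S$ be the epoch matrix when the nonzero components appear in the order $1,\dots,r$. Write points as

$$x=\frac{w}{\sqrt{L/2}}\,e_0+\sum_{i=1}^r\frac{c_i}{\sqrt{\lambda n}}\,e_i,$$

and put $\alpha=\eta L/2$. Since $\langle u_i,x\rangle=c_i-w$, step $i$ acts by

$$(w,c_i)\mapsto\big(w+\alpha(c_i-w),\ \ c_i-\eta\lambda n(c_i-w)\big).$$

Let $w_t=\sin(2\pi t/r)$ and $\delta_t=w_t-w_{t-1}$. Let $v$ be the point with $w=0$ and $c_t=w_{t-1}+\delta_t/\alpha$. These $c_t$ sum to zero, so $v\in U_0$.

Run the epoch from $v$. By induction, $w=w_t$ after step $t$, so $w$ returns to zero at the end. Meanwhile, $c_t$ changes by $-2\lambda n\delta_t/L$. We have

$$\sum_{t=1}^rw_{t-1}^2=\frac r2,\qquad \sum_{t=1}^r\delta_t^2=2r\sin^2\frac\pi r\le\frac r2\Big(\frac{2\pi}r\Big)^2,\qquad 2\sum_{t=1}^rw_{t-1}\delta_t=-\sum_{t=1}^r\delta_t^2 .$$

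As $\alpha^{-2}-\alpha^{-1}\ge-1/4$, it follows that

$$\sum_tc_t^2=\frac r2+(\alpha^{-2}-\alpha^{-1})\sum_t\delta_t^2\ge\frac r2\Big(1-\frac{\pi^2}{r^2}\Big).$$

Therefore

$$\frac{\|Sv-v\|}{\|v\|}\le\frac{2\lambda n}{L}\cdot\frac{2\pi/r}{\sqrt{1-\pi^2/r^2}}\le\frac{13\lambda n}{Lr}\le\frac1{2k}.$$

Normalize $v$ to unit length. All the $u_i$ have the same norm, so there are two cases.

- If $\eta\|u_i\|^2\le2$, then $\|S\|\le1$, and telescoping gives $\|S^kv-v\|\le1/2$.
- Otherwise, every factor $I-\eta u_iu_i^\top$ has all its singular values at least $1$.

In both cases $\|S^kv\|\ge1/2$.

**Averaging over the order.** The random epoch matrix is $PSP^\top$, where $P$ permutes $e_1,\dots,e_r$ uniformly. If $\Pi$ is the orthogonal projection onto $U_0$, then

$$\mathbb E[P^\top x_0x_0^\top P]=\frac{G^2}{\lambda^2(r-1)}\Pi\succeq\frac{G^2}{\lambda^2r}vv^\top .$$

Consequently,

$$\mathbb EF(x_k)\ge\frac\lambda2\,\mathbb E\|S^kP^\top x_0\|^2\ge\frac{G^2}{8\lambda r}\ge\frac{G^2L}{488\lambda^2T}.\qquad\blacksquare$$

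### A.2 Proof of Theorem 2

Set

$$\nu=\min\{\Lambda,L/4\},\qquad m=\min\Big\{\Big\lfloor\frac L{4\nu}\Big\rfloor,\ d-2,\ \Big\lfloor\frac n2\Big\rfloor\Big\},\qquad h=\Big\lfloor\frac n{2m}\Big\rfloor .$$

Then $m,h\ge1$ and $\max\{\lambda,\Lambda/4\}\le\nu\le\Lambda$. Also $\nu n/h\le4m\nu\le L$, and

$$m\nu\ge\min\{L/8,\ d\Lambda/12,\ n\Lambda/12\}\ge L_d/12.$$

Each component is a sum of functions of one coordinate $z$, as follows.

- On coordinate 1, every component is $\frac\lambda2z^2$.
- On coordinate 2, component $i$ is $\frac\Lambda2z^2-\frac G2s_iz$. Here $\lfloor n/2\rfloor$ of the $s_i$ equal $1$, as many equal $-1$, and any remaining one is $0$.
- Each of the next $m$ coordinates owns a group of $2h$ components, and the groups are disjoint. On that coordinate, $h$ members of the group are $\frac{\nu n}{2h}z^2-\frac G2z$, the other $h$ are $\frac G2z$, and all other components vanish.

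Start at $x_0=(G/\lambda,0,\dots,0)$. Assumption 1 holds.

If $\eta\le1/(\lambda T)$, coordinate 1 gives

$$F(x_k)\ge\frac{G^2}{2\lambda}(1-1/T)^{2T}\ge \frac{G^2}{32\lambda},$$

which suffices. Assume from now on that $\eta>1/(\lambda T)$.

**Coordinate 2.** Put $\alpha=\eta\Lambda$ and $q=1-\alpha$. An epoch multiplies this coordinate by $q^n$ and adds the independent centered variable $\frac{\eta G}2\sum_{t=0}^{n-1}s_{\sigma(n-t)}q^t$, where $\sigma$ is the order. Let $\bar q$ be the mean of $q^0,\dots,q^{n-1}$, and let $W=\sum_{t<n}(q^t-\bar q)^2$. The variance of the added variable is

$$\frac{\eta^2G^2}4\cdot\frac{\sum_is_i^2}{n-1}\,W\ge\frac{\eta^2G^2W}{4}.$$

For $1\le j\le n/2$, pairing $t$ with $t+j$ gives

$$W\ge\tfrac12(1-q^j)^2\sum_{t<j}q^{2t}.$$

When $\alpha j\le1/2$, the right side is at least $\alpha^2j^3/32$.

- If $\alpha n\le1$, take $j=\lfloor n/2\rfloor$ to get $W\gtrsim\alpha^2n^3$. The variances of the epochs accumulate with total weight $\sum_{t<k}q^{2nt}\ge(1-e^{-2})/(2\alpha n)$.
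- If $\alpha n>1$, take $j=\max\{1,\lfloor1/(2\alpha)\rfloor\}$ to get $W\gtrsim1/\alpha$, and keep only the last epoch.

In both cases,

$$\mathbb EF(x_k)\gtrsim\eta G^2\min\{1,(\eta\Lambda n)^2\}.\tag{4}$$

This proves the theorem if $\eta\Lambda n>1/2$.

**The grouped coordinates.** Suppose $\eta\Lambda n\le1/2$. Now put $\alpha=\eta\nu n/h$ and $q=1-\alpha$, so that $\alpha h\le1/2$. On a grouped coordinate, an epoch acts as $z\mapsto q^hz+X$.

The number of curved components that follow a given linear component is uniform on $\{0,\dots,h\}$. Hence

$$\mathbb EX=\frac{\eta G}2\Big(\sum_{j<h}q^j-\frac h{h+1}\sum_{j\le h}q^j\Big)=\frac{\eta G}{2(h+1)}\sum_{j<h}(q^j-q^h)\ge\frac{\eta G\alpha h}8,$$

where we used $q^j-q^h\ge\alpha(h-j)/2$. Since $\alpha hk=\eta\nu T\ge1$, the mean of the coordinate after $k$ epochs is

$$\frac{1-q^{hk}}{1-q^h}\,\mathbb EX\ge\frac{\eta G}{16}.$$

Summing over the $m$ coordinates gives $\mathbb EF(x_k)\gtrsim m\nu\eta^2G^2\gtrsim L_d\eta^2G^2$. Together with (4) and $\eta>1/(\lambda T)$, this proves the theorem. $\blacksquare$

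### A.3 Proof of Theorem 3

We first introduce notation and state three propositions, which serve both upper bounds. Put

$$M_i=\eta A_i,\quad M=\eta A,\quad\beta_i=\eta b_i,\quad\mu=\eta\lambda,\quad a=\eta\Lambda,\quad p=\eta L,\quad g=\eta G .$$

A step is $x\mapsto(I-M_i)x+\beta_i$, and $F(x)=\|x\|_M^2/(2\eta)$.

Let $\epsilon=2160/C_0$, which is as small a constant as we wish. Since $T_*\ge L/\lambda$, the hypothesis of either theorem makes $T$ large and gives

$$p\ell\le\epsilon,\qquad e^{-\mu T/360}=T^{-6},\qquad\|x_0\|\le g/\mu\le Tg.\tag{5}$$

We assume (5) from here on.

For an order $\sigma$, let $\Phi_t=(I-M_{\sigma(t)})\cdots(I-M_{\sigma(1)})$ and $S=\Phi_n$. An epoch is an affine map $x\mapsto Sx+X$. Let $m=\lfloor n/2\rfloor\ge n/3$. For a vector $v$, write $v_t=\Phi_tv$ and

$$D(v)=\sum_{t=1}^n\|v_{t-1}\|^2_{M_{\sigma(t)}},\qquad R(v)=\sum_{t=1}^m\|v_{t-1}\|_M^2 .$$

Because $0\preceq M_i\preceq I$,

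$$\|v_{t-1}\|^2_{M_{\sigma(t)}}\le\|v_{t-1}\|^2-\|v_t\|^2\le2\|v_{t-1}\|^2_{M_{\sigma(t)}}.\tag{6}$$

In particular, $D(v)\le\|v\|^2-\|Sv\|^2$.

Finally, let $z_0=0,z_1,\dots,z_T$ be the step-by-step iterates of random reshuffling started at the origin, and let $i_t$ be the index used at step $t$.

**Proposition 1.**

(a) For $1\le t\le T$, both $\mathbb E\|z_t\|_M^2$ and $\mathbb E\|z_{t-1}\|^2_{M_{i_t}}$ are $\lesssim g^2\log T$.

(b) For every fixed $v$, $\ \mathbb E\|Sv\|^2\le\|v\|^2/(1+\mu n/3)$.

**Proposition 2.**

(a) For every order and every $v$, $\ D(v)\ge T^{-2}\|v\|^2$. The epoch map has a unique fixed point $y$, and $\|y\|\le2T^3g$.

(b) If $an\log T\le\epsilon$, then $\|S\|^2\le1-\mu n/4$ for every order, and

$$\mathbb E\|y\|_M^2\le3an\,g^2,\qquad\mathbb E\|z_T\|_M^2\lesssim g^2\big(\eta L_d+(an)^2\log T\big).$$

**Proposition 3.**

(a) If $pk\ell\le\epsilon$ or $pd\ell\le\epsilon$, then with probability at least $1-T^{-6}$,

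$$R(v)\le60D(v)\quad\text{for all }v\in\mathbb R^d.$$

(b) If $\mu n\ge180$, then $\|S\|^2\le e^{-\mu n/360}$ with probability at least $1-T^{-7}$.

The propositions are proved in Appendix B. We now deduce Theorem 3. Its hypothesis gives $\ell\min\{an,pk,pd\}\le\epsilon$, so Proposition 2(b) or Proposition 3(a) applies.

**Convergence to the fixed point.** We claim that $\|S\|^2\le e^{-\mu n/360}$ with probability at least $1-T^{-6}$. This is immediate if Proposition 2(b) applies or if $\mu n\ge180$. Otherwise, on the event of Proposition 3(a),

$$\mu m\|Sv\|^2\le R(v)\le60(\|v\|^2-\|Sv\|^2)\quad\text{for all }v.$$

Thus $\|S\|^2\le(1+\mu n/180)^{-1}\le e^{-\mu n/360}$, as claimed.

By (5), $\mathbb E\|S\|^{2k}\le2T^{-6}$. Since $x_k=y+S^k(x_0-y)$ and $\|x_0-y\|\le3T^3g$,

$$\mathbb E\|x_k\|_M^2\le2V+36ag^2,\qquad\text{where }V:=\mathbb E\|y\|_M^2 .\tag{7}$$

**The error at the fixed point.** If $an\log T\le\epsilon$, then $V\le3an\,g^2$. Suppose instead that $an\log T>\epsilon$, so that Proposition 3(a) applies.

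Let the first epoch of $(z_t)$ use the order $\sigma$. The run started at $y$ is at $\Phi_ty+z_t$ after $t\le n$ steps. This point is the fixed point for the order $\sigma$ rotated by $t$ places, so it has the same distribution as $y$. Hence

$$mV\le2\,\mathbb ER(y)+2\sum_{t=1}^m\mathbb E\|z_{t-1}\|_M^2\lesssim\mathbb ED(y)+ng^2\log T.\tag{8}$$

Here we used Propositions 1(a) and 3(a), together with $R(y)\le4nT^6g^2$ on the exceptional event.

Since $\sum_i\beta_i=0$, we have $X=z_n=-\sum_{t\le n}M_{\sigma(t)}z_{t-1}$. Also $Sy=y-X$. By (6) and Cauchy–Schwarz,

$$D(y)\le\|y\|^2-\|y-X\|^2\le2\langle y,X\rangle\le2\sqrt n\,\|y\|_M\Big(\sum_{t=1}^n\|z_{t-1}\|^2_{M_{\sigma(t)}}\Big)^{1/2}.$$

Proposition 1(a) now gives $\mathbb ED(y)\lesssim n\sqrt{Vg^2\log T}$. Substituting into (8) yields $V\lesssim g^2\log T$.

In both cases, $V\lesssim g^2\log^2T\cdot\min\{1,an\}$. Insert this into (7), divide by $2\eta$, and use (3). $\blacksquare$

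### A.4 Proof of Theorem 4

Write $x_k=S_k\cdots S_1x_0+z_T$, where the $S_j$ are the independent epoch matrices. We have

$$\mathbb E\|S_k\cdots S_1x_0\|^2\le2T^{-6}\|x_0\|^2\le2g^2 .$$

For $\mu n<180$, this follows by iterating Proposition 1(b), since $(1+\mu n/3)^{-1}\le e^{-\mu n/360}$. For $\mu n\ge180$, it follows from Proposition 3(b) and a union bound over the epochs. The initial point therefore contributes $O(ag^2)$ to $\mathbb E\|x_k\|_M^2$, and $a\le\min\{1,\eta L_d\}$.

For $z_T$, use Proposition 2(b) if $an\log T\le\epsilon$, and Proposition 1(a) otherwise. In both cases,

$$\mathbb E\|z_T\|_M^2\lesssim g^2\log^3T\cdot\min\{1,\ \eta L_d+(an)^2\}.$$

Divide by $2\eta$ and use (3). $\blacksquare$

## Appendix B: Technical Lemmas

### B.1 Proof of Proposition 1

**(a)** Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and set

$$V=\max_t\mathbb E\|z_t\|_M^2,\qquad\Gamma=\max_t\|z_t-z_{t-1}\|_{L^2},\qquad\rho=g+\sqrt{pV}.$$

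Fix $t$. Choose $j$ independently and uniformly among the $n$ steps of the epoch containing $t$. Let $(z'_s)$ be the run in which the indices at steps $t$ and $j$ are exchanged.

For each value of $j$, the new index sequence has the original distribution. It is therefore independent of $j$. Since $i_t$ is its entry at step $j$, the index $i_t$ is uniform and independent of the entire run $z'$.

A common step does not increase the distance between the runs. That distance is thus at most the total length of steps $t$ and $j$ in the two runs, which gives

$$\|z_s-z_s'\|_{L^2}\le4\Gamma\quad\text{for all }s.$$

Comparing $z_{t-1}$ with $z'_{t-1}$, we obtain

$$\|M_{i_t}^{1/2}z_{t-1}\|_{L^2}\le\sqrt V+4\sqrt p\,\Gamma.\tag{9}$$

This holds for every $t$, so $\Gamma\le\rho+4p\Gamma$. Hence $\Gamma\le2\rho$.

Let $h_i(x)=\beta_i+(M-M_i)x$, so that $\sum_ih_i(x)=0$ for all $x$. Put

$$\xi_t=h_{i_t}(z_{t-1})=z_t-z_{t-1}+Mz_{t-1}.$$

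Then $\|\xi_t\|_{L^2}\le3\rho$ and $z_s=\sum_{t\le s}(I-M)^{s-t}\xi_t$. Therefore

$$\mathbb E\|z_s\|_M^2=\sum_{t\le s}\mathbb E\langle W_{s-t}\xi_t,z_s\rangle,\qquad W_l:=M(I-M)^l,\qquad\|W_l\|\le\frac1{l+1}.$$

Fix $t\le s$, write $W=W_{s-t}$, and use the coupling above. Independence gives $\mathbb E\langle Wh_{i_t}(z'_{t-1}),z'_s\rangle=0$. Subtracting this,

$$\mathbb E\langle W\xi_t,z_s\rangle=\mathbb E\langle W\xi_t,z_s-z_s'\rangle+\mathbb E\langle z_{t-1}-z_{t-1}',(M-M_{i_t})Wz_s'\rangle .$$

We have $\frac1n\sum_i(M-M_i)^2\preceq pM$, and $W$ commutes with $M$. Using independence again,

$$\|(M-M_{i_t})Wz'_s\|_{L^2}\le\|W\|\sqrt{pV}.$$

Thus $\mathbb E\langle W\xi_t,z_s\rangle\le4\Gamma(3\rho+\sqrt{pV})\|W\|\le32\rho^2\|W\|$. Summing over $t$ gives

$$V\le64(1+\log T)(g^2+pV).$$

By (5), the term containing $V$ on the right can be absorbed. So $V\lesssim g^2\log T$, and (9) gives the other bound.

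**(b)** Apply the same coupling to the run $v_t=\Phi_tv$. Before step $t$, only step $j$ can separate the two runs. Averaged over $j$, the mean squared length of that step is at most $p\,\mathbb ED(v)/n$ in each run. Hence

$$\mathbb E\|v_{t-1}\|_M^2=\mathbb E\|v'_{t-1}\|^2_{M_{\sigma(t)}}\le2\,\mathbb E\|v_{t-1}\|^2_{M_{\sigma(t)}}+\frac{8p^2}n\mathbb ED(v).$$

Sum over $t\le n$ and use (6) to get

$$\mu n\,\mathbb E\|Sv\|^2\le3\,\mathbb ED(v)\le3\big(\|v\|^2-\mathbb E\|Sv\|^2\big).\qquad\blacksquare$$

### B.2 Proof of Proposition 2

Write $j\prec i$ if component $j$ precedes component $i$ in the order. Define a map $B:\mathbb R^d\to(\mathbb R^d)^n$, a block matrix $N$ and a block vector $\zeta$ by

$$(Bx)_i=M_i^{1/2}x,\qquad N_{ij}=\mathbf 1_{j\prec i}\,M_i^{1/2}M_j^{1/2},\qquad\zeta_i=M_i^{1/2}\sum_{j\prec i}\beta_j .$$

The map $B$ is deterministic, $B^\top B=nM$, and $\|B\|^2\le an$. The matrix $N$ is nilpotent, so $K=(I+N)^{-1}$ exists.

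Run an epoch from $x$, and let $r_i$ be $M_i^{1/2}$ times the iterate just before component $i$ is used. That iterate is $x+\sum_{j\prec i}(\beta_j-M_j^{1/2}r_j)$, so $(I+N)r=Bx+\zeta$. The epoch ends at $x-B^\top r$. Therefore

$$S=I-B^\top KB,\qquad X=-B^\top K\zeta,\qquad D(v)=\|KBv\|^2.\tag{10}$$

**(a)** Since $\|N\|\le(n-1)p\le n-1$,

$$\mu n\|v\|^2\le\|Bv\|^2\le n^2D(v).$$

As $\mu/n\ge T^{-2}$, the first claim follows. By (6), $\|S\|\le1-T^{-2}/2$. Also $\|X\|\le ng$, so $y=(I-S)^{-1}X$ has norm at most $2T^3g$.

**(b)** Bisect the order recursively. This splits $N$ into $\lceil\log_2n\rceil$ matrices, one for each level. Each consists of rectangular submatrices of $BB^\top$ with disjoint rows and disjoint columns, so its norm is at most $an$. Thus $\|N\|\le3an\log T$, and

$$\|K-I\|\le5an\log T\le1/2.\tag{11}$$

By (10), $D(v)\ge\mu n\|v\|^2/4$. This proves the bound on $\|S\|$.

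Next we compute the moments of $\zeta$. A given component precedes $i$ with probability $1/2$, and two given components both do with probability $1/3$. For $s_i=\sum_{j\prec i}\beta_j$, the identity $\sum_j\beta_j=0$ then gives

$$\mathbb Es_i=-\tfrac12\beta_i,\qquad\mathbb Es_is_i^\top=\tfrac13\beta_i\beta_i^\top+\tfrac16\sum_{j\ne i}\beta_j\beta_j^\top\preceq\tfrac13\sum_j\beta_j\beta_j^\top .$$

Moreover, $\sum_i\|M_i\|\le\min\{np,\ n\operatorname{tr}M\}\le n\eta L_d$. Hence

$$\|\mathbb E\zeta\|^2\le\tfrac14n\eta L_d\,g^2,\qquad\mathbb E\|\zeta\|^2\le\tfrac13an^2g^2.\tag{12}$$

*The fixed point.* We have $B^\top K(By+\zeta)=0$. Taking the inner product with $y$ and using (11),

$$\tfrac12\|By\|^2\le\langle By,KBy\rangle=-\langle By,K\zeta\rangle\le\tfrac32\|By\|\,\|\zeta\| .$$

So $n\|y\|_M^2\le9\|\zeta\|^2$, and (12) gives $\mathbb E\|y\|_M^2\le3an\,g^2$.

*Random reshuffling.* Let $H=B^\top(\mathbb EK)B$. Reversing the order transposes $K$, so $H$ is symmetric. By (11),

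$$\tfrac n2M\preceq H\preceq\tfrac{3n}2M\preceq I.$$

Put $Z_j=z_{jn}$ and $V=\max_{j\le k}\mathbb E\|Z_j\|_M^2$. By (10),

$$Z_j=(I-H)Z_{j-1}+\mathbb EX+\omega_j,$$

where $\omega_j$ is $-B^\top K(BZ_{j-1}+\zeta)$, evaluated at the order of epoch $j$, minus its conditional mean given the earlier epochs. The $\omega_j$ are martingale differences, and

$$\mathbb E\|\omega_j\|^2\lesssim an\,(nV+an^2g^2).$$

We have $\mathbb EZ_j=(I-(I-H)^j)H^{-1}\mathbb EX$ and $\|H(I-H)^{2l}\|\le1/(l+1)$. Consequently,

$$\tfrac n2V\le\|\mathbb EX\|_{H^{-1}}^2+(1+\log T)\max_j\mathbb E\|\omega_j\|^2 .$$

The matrix $B(nM)^{-1}B^\top$ is an orthogonal projection. By (11) and (12),

$$\|\mathbb EX\|_{H^{-1}}^2\le2\|\mathbb E[K\zeta]\|^2\lesssim n\eta L_d\,g^2+(an\log T)^2an^2g^2 .$$

Combining these estimates and using $an\log T\le1$ gives

$$V\lesssim g^2\big(\eta L_d+(an)^2\log T\big)+(an\log T)\,V .$$

The hidden constant does not depend on $\epsilon$, so the last term can be absorbed when $\epsilon$ is small. $\blacksquare$

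### B.3 Proof of Proposition 3

We use two standard tail bounds for $d\times d$ matrices, including their scalar cases.

**Fact 1** ([17, Theorem 2.2], building on [5]). Suppose $0\preceq Y_i\preceq\theta I$ for $i\le n$, and $\sum_iY_i\succeq sI$. Let $J$ be a uniformly random set of indices of a fixed size at least $n/2$. Then $\sum_{i\in J}Y_i\succeq\frac s4I$, except with probability at most $de^{-s/(16\theta)}$.

**Fact 2.** Suppose $0\preceq Y_t\preceq\theta I$ is a finite adapted sequence. Then, except with probability at most $de^{-u}$,

$$\sum_t\mathbb E_{t-1}Y_t\preceq2\sum_tY_t+2\theta uI.$$

To derive Fact 2, note that $e^{-Y_t/\theta}\preceq I-Y_t/(2\theta)$, so $\log\mathbb E_{t-1}e^{-Y_t/\theta}\preceq-\mathbb E_{t-1}Y_t/(2\theta)$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{Q+Z}\le\operatorname{tr}e^{Q+\log\mathbb Ee^Z}$ for a fixed symmetric $Q$ and a random symmetric $Z$ [18]. Hence

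$$\operatorname{tr}\exp\Big(\theta^{-1}\sum_{s\le t}\big(\tfrac12\mathbb E_{s-1}Y_s-Y_s\big)\Big)$$

is a supermartingale starting at $d$. Markov's inequality completes the derivation.

Now let $J=\{\sigma(m+1),\dots,\sigma(n)\}$, and let $\mathbb E_{t-1}$ condition on $\sigma(1),\dots,\sigma(t-1)$. At any step $t\le m$, all indices in $J$ are still unused. Thus, for positive semidefinite $Q_1,\dots,Q_n$ determined by the past, every realization satisfies

$$\mathbb E_{t-1}Q_{\sigma(t)}\succeq\frac1n\sum_{i\in J}Q_i.\tag{13}$$

**Part (a) when $pk\ell\le\epsilon$.** Let $u=\log(2dT^8)\le9\ell$. Since $\mu nk\ge1$, for small $\epsilon$ we have

$$pu\le\tfrac1{48}\min\{1,\mu n\}.\tag{14}$$

Apply Fact 1 to the matrices $M^{-1/2}M_iM^{-1/2}$, with $s=n$ and $\theta=p/\mu$. Except with probability $T^{-8}/2$,

$$\frac1n\sum_{i\in J}M_i\succeq\frac14M.\tag{15}$$

Apply Fact 2 to $Y_t=\Phi_{t-1}^\top M_{\sigma(t)}\Phi_{t-1}$ for $t\le m$, with $\theta=p$. By (13) and (15), except with total probability $T^{-8}$,

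$$\tfrac14R(v)\le2D(v)+2pu\|v\|^2\quad\text{for all }v.\tag{16}$$

By (6), $\|v\|^2\le\|v_{t-1}\|^2+2D(v)$ for each $t$. Averaging over $t\le m$ gives $\|v\|^2\le3R(v)/(\mu n)+2D(v)$. Substitute this into (16) and use (14). The result is $R(v)\le17D(v)$.

**Part (b).** Condition (14) again holds, now by (5) and $\mu n\ge180$. So (15) holds with the same probability.

The first $m$ steps contain $\lfloor m/b\rfloor$ disjoint blocks of length $b=\lceil36/\mu\rceil\le37/\mu$. Since $m\ge b$, the number of blocks is at least $m/(2b)\ge\mu n/222$.

Repeat the derivation of (16) on each block, restarting the matrix product at the beginning of the block. If $v$ enters a block and $v'$ leaves it, then (6) gives

$$\tfrac14\mu b\|v'\|^2\le(2+2pu)\|v\|^2\le3\|v\|^2 .$$

Each block therefore shrinks squared norms by a factor of at least $3$, and $\|S\|^2\le e^{-\mu n/360}$. The total failure probability is at most $(n+1)T^{-8}/2\le T^{-7}$.

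**Part (a) when $pd\ell\le\epsilon$.** Here (15) may fail, because a single component can carry all the curvature in some direction. We truncate the losses, apply concentration to the truncated values, and bound the remainder deterministically.

*Step 1: truncated losses.* Let $\mathcal N$ be a $T^{-3}$-net of the unit ball, of size at most $(3T^3)^d$. Define

$$\Theta=\{2^jpT^{-2}:\ 0\le j\le\lceil\log_2(8T^2)\rceil\},\qquad u=\log\big(2|\mathcal N||\Theta|T^6\big).$$

Then $u\lesssim d\log T$, so $pu\le10^{-3}$ for small $\epsilon$. For $\theta\in\Theta$, put $q_i(w)=\min\{\|w\|_{M_i}^2,\theta\}$.

With probability at least $1-T^{-6}$, the following hold for every $\theta\in\Theta$ and every $w$ in the unit ball:

$$\sum_{i=1}^nq_i(w)\le4\sum_{i\in J}q_i(w)+16\theta u+T^{-2},\tag{17}$$

$$\frac1n\sum_{t=1}^m\sum_{i\in J}q_i(\Phi_{t-1}w)\le2D(w)+2\theta u+T^{-2}.\tag{18}$$

To see this, fix $\theta$ and $w\in\mathcal N$, and omit the terms $T^{-2}$. Inequality (17) is trivial if $\sum_iq_i(w)\le16\theta u$, and otherwise follows from the scalar case of Fact 1. Inequality (18) follows from (13) and the scalar case of Fact 2, applied to $q_{\sigma(t)}(\Phi_{t-1}w)$. Each fails with probability at most $e^{-u}$, and we take a union bound. Finally, $q_i$ and $\|\cdot\|_{M_i}^2$ are $2p$-Lipschitz on the ball, and the $\Phi_t$ are contractions. Passing from the net to the ball thus costs at most $10pnT^{-3}\le T^{-2}$.

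*Step 2: removing the truncation.* Work on this event and fix a unit vector $v$. Abbreviate $D=D(v)$ and $R=R(v)$. By Proposition 2(a), $T^{-2}\le D$. Let

$$\Delta=\max_{0\le s,t\le n}\|v_s-v_t\|\le2.$$

Choose the smallest $\theta\in\Theta$ with $\theta\ge2p\Delta^2$. Then $\theta\le4p\Delta^2+pD$.

Apply (17) to each $v_{t-1}$, and then (18) to $v$. This gives

$$\frac1n\sum_{t=1}^m\sum_{i=1}^nq_i(v_{t-1})\le13D+16\theta u .$$

If $i=\sigma(s)$, then $\|v_{t-1}\|_{M_i}^2\le2\|v_{s-1}\|_{M_i}^2+2p\Delta^2\le2\|v_{s-1}\|_{M_i}^2+\theta$. Whether or not the truncation is active, it follows that

$$\|v_{t-1}\|_{M_i}^2\le q_i(v_{t-1})+2\|v_{s-1}\|_{M_i}^2 .$$

Average over $i$ and sum over $t\le m$ to obtain

$$R\le14D+16pu\,(4\Delta^2+D).\tag{19}$$

*Step 3: the diameter of the trajectory.* Choose $w\in\{v_0,\dots,v_{m-1}\}$ with the smallest $\|w\|_M$, so that $n\|w\|_M^2\le3R$. For each $s$,

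$$\|v_s-w\|^2-\|v_{s-1}-w\|^2=\|v_s\|^2-\|v_{s-1}\|^2+2\langle w,M_{\sigma(s)}v_{s-1}\rangle .$$

By (6) and Cauchy–Schwarz, the absolute values of these increments sum to at most

$$2D+2\sqrt{n\|w\|_M^2D}\le2D+2\sqrt{3RD}.$$

The sequence $\|v_s-w\|^2$ vanishes at some index, so all its terms obey the same bound. Hence $\Delta^2\le8D+14\sqrt{RD}$.

Insert this into (19) and use $pu\le10^{-3}$. We obtain $R\le15D+\sqrt{RD}$, and therefore $R\le31D$. By homogeneity, the bound holds for all $v$. $\blacksquare$
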